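# Supremum-Norm Consistency and Adaptivity of Bayesian Partition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary regression with a hierarchical prior on step functions, in which the number of jumps is drawn from a distribution $\nu$ and the jump locations and heights are uniform. Coram and Lalley (2006) proved $L^1$ consistency for every $\nu$ of infinite support. They conjectured that consistency also holds in the supremum norm, both for these priors and for the dyadic priors of Diaconis and Freedman. We resolve this conjecture. For general $\nu$ it is false in both cases, even at linear regression functions. If $\nu_{m+1}/\nu_m\asymp m^{-\gamma}$ with $\gamma\in[0,1]$, then the posterior is uniformly consistent over $\alpha$-Hölder functions with values in $(0,1)$ if and only if $2\alpha+\gamma>1$, and its worst-case rate is $n^{-\min(\alpha,\,2\alpha+\gamma-1)/(2\alpha+1)+o(1)}$. Thus a geometric prior needs smoothness above $1/2$, whereas a Poisson prior attains the minimax exponent for every $\alpha\in(0,1]$. Dyadic priors are uniformly consistent at every Hölder smoothness under a mild lower bound on $\nu$. Finally, Bayesian decision trees with a constant split probability are not uniformly consistent in three or more dimensions, again even at linear functions.

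## 1 Introduction

Partition models divide the covariate space into cells and predict a constant on each cell. Their Bayesian versions include Bayesian decision trees (Chipman et al., 1998; Denison et al., 1998) and multiple change-point models (Green, 1995). Much of their appeal is that the posterior chooses the number of cells without pruning or cross-validation.

Coram and Lalley (2006) justified this in a strong form for binary regression on $[0,1]$. They considered *uniform mixture priors*, under which jump locations and heights are uniformly distributed. Whichever distribution of infinite support is placed on the number of jumps, the posterior is $L^1$-consistent at every regression function other than the constant $1/2$. Diaconis and Freedman (1993, 1995) had obtained analogous results for dyadic partitions.

An $L^1$ guarantee concerns the average individual, and allows every model drawn from the posterior to be badly wrong on some small subpopulation. Coram and Lalley (2006, Section 1.5) therefore asked whether the posterior also concentrates in the supremum norm. They noted that this was unknown for both families of priors, even for smooth regression functions, and conjectured a positive answer. The difficulty comes from short cells. They contain few observations, so their heights are barely constrained, and a single one can destroy a uniform guarantee. Our answer is summarised below (see Sections 3 and 4 for precise statements).

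> **Informal theorem.** *The conjecture is false if the prior on the number of jumps is arbitrary, and true for smooth regression functions under the usual choices of that prior. With uniform jump locations and a geometric number of jumps, it holds exactly when the Hölder smoothness exceeds $1/2$. With a Poisson number of jumps, the posterior adapts to the smoothness with the optimal exponent.*

Our main idea is to treat the short cells as a point process under the posterior and to estimate its intensity. A spurious cell is cheapest to create beside an existing jump, since only one new jump is then needed. We compute this cost by conditioning on the step function outside a small window. Matching upper and lower estimates give both the threshold and the rate.

### 1.1 Contributions

- Proposition 2.2 bounds the posterior intensity of short cells. It requires no minimum cell size, grid of candidate splits or repulsion between jumps.
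- In Section 3, we characterise uniform consistency for uniform mixture priors with regular tails, including the critical smoothness, and determine the exact rate exponent. At any fixed point, the exponent is optimal even when uniform consistency fails.
- In Sections 4.1 and 4.2, we prove the conjecture for Diaconis–Freedman priors under a mild condition, and show that neither family satisfies it unconditionally.
- In Section 4.3, we show that short cells also prevent uniform consistency of Bayesian decision trees in dimension $d\geq3$.

### 1.2 Related work

**Bayesian partition models.** Contraction rates for histograms, trees and forests in averaged metrics were obtained by van der Pas and Ročková (2017) and Ročková and van der Pas (2020). Green (1995) observed informally that uniform jump locations let short steps survive in the posterior, and spaced out the jumps for this reason. For greedy trees, Cattaneo et al. (2022) showed that splits near the edge of a cell can rule out polynomial uniform rates.

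**Supremum-norm contraction.** General results are due to Giné and Nickl (2011), Castillo (2014) and Hoffmann et al. (2015). Two papers are closest to ours. Castillo and Ročková (2021) obtain adaptive rates for trees whose splits come from a fixed dyadic or balanced system. Ročková and Rousseau (2024) obtain local adaptation for more general partitions by using a repulsive prior that penalises short intervals. Neither covers independent uniform jumps, for which we know of no earlier supremum-norm result.

**Techniques.** Our preliminary bound on the number of jumps combines a test with an evidence lower bound, as in Ghosal et al. (2000). Excluding over-complex mixture components through upper bounds on their prior mass follows Ghosal et al. (2008); Ma et al. (2025) derive such bounds from concentration of independent coefficients, as we do. Comparing a configuration with local modifications of itself is the Peierls argument of statistical mechanics. Related comparisons of posterior weights appear in Hoffmann et al. (2015) and in the two closest papers above.

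## 2 Problem set-up and the intensity of short cells

Let $(X_i,Y_i)_{i=1}^n$ be independent, with $X_i\sim\mathrm{Unif}[0,1]$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}(f(X_i))$. For $\alpha\in(0,1]$, let $\mathcal H^\alpha$ be the set of $f:[0,1]\to(0,1)$ with $f\not\equiv1/2$ that satisfy $|f(x)-f(y)|\le L|x-y|^\alpha$ for some $L$. The constant $1/2$ is the prior mean, and is also excluded by Coram and Lalley.

A step function $g$ with $m=m(g)$ jumps has $m+1$ *cells*, and its value on a cell is the *height* of that cell. We consider priors $\pi=\sum_{m\ge0}\nu_m\pi_m$, and call $\nu$ the *hierarchy prior*. Under $\pi_m$ the heights are independent $\mathrm{Unif}[0,1]$ variables, and the jumps are placed in one of two ways.

1. *Uniform mixture prior:* the jumps are independent $\mathrm{Unif}[0,1]$ variables.
2. *Diaconis–Freedman prior:* $\nu$ is supported on $\{2^k-1:k\geq0\}$, and for $m=2^k-1$ the jumps are the multiples of $2^{-k}$.

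Write $\Pi_n$ for the posterior. Limits of posterior probabilities are taken in probability under the true distribution. The posterior is *uniformly consistent* at $f$ if $\Pi_n(\|g-f\|_\infty>\epsilon)\to0$ for all $\epsilon>0$.

**Definition 2.1.** For $\gamma\in[0,1]$, the hierarchy prior is *$\gamma$-regular* if all $\nu_m$ are positive and $(m+1)^\gamma\nu_{m+1}/\nu_m$ is bounded away from zero and infinity.

Geometric, negative binomial and power-law distributions are $0$-regular. Poisson distributions are $1$-regular, and $\nu_m\propto(m!)^{-\gamma}$ gives the intermediate cases. Throughout, put
$$h:=\Bigl(\frac{\log n}{n}\Bigr)^{1/(2\alpha+1)},\qquad\text{so that}\qquad nh^{1+2\alpha}=\log n.$$
We describe a cell by the triple $(u,t,w)$ of its left endpoint, length and height. For $D\subseteq[0,1]^3$, let $N_D(g)$ be the number of cells of $g$ whose triple lies in $D$. The following result is proved in Appendix B.

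**Proposition 2.2.** *Consider a uniform mixture prior with $\gamma$-regular $\nu$. Let $f\in\mathcal H^\alpha$, $\delta\in(0,\alpha/10]$ and $\ell:=hn^{-2\delta}$. There exist $C>0$, sets $\mathcal G_n$ with $\Pi_n(\mathcal G_n)\to1$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that the following hold for large $n$.*

*(a) If $g\in\mathcal G_n$ equals $w$ on an interval $A$ of length $t\le\ell$, then $|w-f(x)|\le C\sqrt{\log n/(nt)}$ for all $x$ within distance $\ell$ of $A$.*

*(b) For every Borel set $D\subseteq[0,1]\times(0,\ell]\times[0,1]$,*
$$\mathbb E\Bigl\{\mathbf 1_{\Omega_n}\int_{\mathcal G_n}N_D\,\mathrm d\Pi_n\Bigr\}\le n^{3\delta/2}h^{\gamma-2}\,\mathrm{Vol}(D).$$

The factor $h^{\gamma-2}$ has a simple interpretation. There may be about $h^{-1}$ jumps beside which to place a short cell, and the prior odds of adding a jump are about $h^{\gamma-1}$ per unit length. By (a), the triples with error at least $\epsilon$ occupy a volume of order $\log n/(n\epsilon)$. The product of these quantities is $h^{2\alpha+\gamma-1}/\epsilon$, and this ratio governs the next section.

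## 3 Uniform mixture priors

In this section, $\pi$ is a uniform mixture prior with $\gamma$-regular $\nu$, and
$$r:=\frac{\min(\alpha,\,2\alpha+\gamma-1)}{2\alpha+1}.$$
Proofs are given in Appendix C.

### 3.1 Upper bounds

**Theorem 3.1.** *Let $f\in\mathcal H^\alpha$ and $\delta>0$.*

*(a) If $2\alpha+\gamma>1$, then $\Pi_n(\|g-f\|_\infty>n^{-r+\delta})\to0$.*

*(b) For all $\alpha$ and $\gamma$, and each fixed $x\in[0,1]$, we have $\Pi_n(|g(x)-f(x)|>n^{-\alpha/(2\alpha+1)+\delta})\to0$.*

Part (a) confirms the conjecture for all Lipschitz $f\in\mathcal H^1$ under every regular hierarchy prior, including the geometric prior in Coram and Lalley's simulation example. Since $g$ is bounded, it also gives uniform consistency of the posterior mean.

### 3.2 Lower bounds

Call $f$ *$\alpha$-rough* if there is $c>0$ such that $\|g-f\|_2\ge c\{m(g)+1\}^{-\alpha}$ for all step functions $g$. Every $\mathcal H^\alpha$ contains such functions (Lemma C.1).

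**Theorem 3.2.** *Let $f\in\mathcal H^\alpha$ be $\alpha$-rough.*

*(a) If $2\alpha+\gamma>1$, then $\Pi_n(\|g-f\|_\infty\le n^{-r-\delta})\to0$ for every $\delta>0$.*

*(b) If $2\alpha+\gamma=1$, then there are $\epsilon,c>0$ such that $\Pi_n(\|g-f\|_\infty>\epsilon)\ge c$ with probability tending to one.*

*(c) If $2\alpha+\gamma<1$, then $\Pi_n(\|g-f\|_\infty>\epsilon)\to1$ for some $\epsilon>0$.*

Recall that the minimax exponent in the supremum norm is $\alpha/(2\alpha+1)$ (Stone, 1982). The two theorems together give the following characterisation.

**Corollary 3.3.** *The posterior is uniformly consistent at every $f\in\mathcal H^\alpha$ if and only if $2\alpha+\gamma>1$. In that case its worst-case rate exponent is $r$, which is minimax if and only if $\alpha+\gamma\ge1$.*

| Hierarchy prior | Smoothness | Worst-case supremum-norm rate |
|---|---|---|
| Geometric | $0<\alpha\le1/2$ | Inconsistent |
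| Geometric | $1/2<\alpha\le1$ | $n^{-(2\alpha-1)/(2\alpha+1)+o(1)}$ |
| Poisson | $0<\alpha\le1$ | $n^{-\alpha/(2\alpha+1)+o(1)}$ |

The penalties $-\log\nu_m$ of these two priors differ only by a factor of order $\log m$, and both priors attain the optimal pointwise exponent. Their uniform rates nevertheless differ by a power of $n$ whenever $\alpha<1$.

## 4 Other partition priors

Proofs for this section are given in Appendix D.

### 4.1 Diaconis–Freedman priors

Dyadic cells cannot be shortened one at a time, and no Hölder threshold arises.

**Theorem 4.1.** *Consider a Diaconis–Freedman prior with $\nu_{2^k-1}\ge\exp(-Ck2^k)$ for some $C>0$ and all $k\ge1$. The posterior is uniformly consistent at every $f\in\bigcup_\alpha\mathcal H^\alpha$.*

### 4.2 Arbitrary hierarchy priors

The $L^1$ theorem of Coram and Lalley requires only that $\nu$ have infinite support. In this generality the conjecture fails, however smooth $f$ is.

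**Theorem 4.2.** *For each of the two families of priors, there are a hierarchy prior of infinite support and sample sizes $n_j\to\infty$ such that $\Pi_{n_j}(\|g-f\|_\infty\le\epsilon)\to0$ for every non-constant $f\in\bigcup_\alpha\mathcal H^\alpha$ and every $\epsilon<1/2$.*

### 4.3 Bayesian decision trees

Now let $X_i$ be uniform on $[0,1]^d$. Starting from the whole cube, split each node independently with probability $p\in(0,1/2]$, along a uniformly chosen coordinate and at a uniformly chosen position within the node. Give the leaves independent $\mathrm{Unif}[0,1]$ heights. This is a continuous-split version of the prior of Chipman et al. (1998) with constant split probability.

**Theorem 4.3.** *Let $d\ge3$. Let $f:[0,1]^d\to(0,1)$ be continuously differentiable, and suppose that at some point all its partial derivatives are non-zero. Then $\Pi_n(\|g-f\|_\infty\le\epsilon)\to0$ for every $\epsilon<1/2$.*

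As with the geometric prior, the failure occurs because fitting $f$ requires many more than $\sqrt n$ cells. Here it requires about $n^{d/(d+2)}$.

## 5 Conclusion

We have shown that uniform consistency of a Bayesian partition model depends on the tail of its hierarchy prior, and have found the exact threshold and rate exponent for uniform mixture priors with regular tails. Our positive results assume that $f$ avoids the values $0$ and $1$, and our rates are determined up to factors $n^{o(1)}$. We leave open the uniform behaviour of the posterior mean at and below the threshold, and that of trees with depth-dependent split probabilities.

## A Notation and preliminary lemmas

The constants $c,C>0$ may change from line to line and do not depend on $n$, which is always taken to be large. Fix $b>0$ with $b\le f\le1-b$. For a set $A$, write $|A|$ for its volume and $n_A$ for the number of covariates in it, and define
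$$\Lambda_A(g):=\prod_{i:X_i\in A}\Bigl(\frac{g(X_i)}{f(X_i)}\Bigr)^{Y_i}\Bigl(\frac{1-g(X_i)}{1-f(X_i)}\Bigr)^{1-Y_i}.$$
For fixed $A$ and $g$, this has conditional mean one given the covariates. We omit $A$ when it is the whole space. With $Z_m:=\int\Lambda\,\mathrm d\pi_m$ and $Z:=\int\Lambda\,\mathrm d\pi$, we have $\mathrm d\Pi_n=Z^{-1}\Lambda\,\mathrm d\pi$. Given $\epsilon$, a cell is *bad* if $|g-f|>\epsilon$ somewhere on it.

The first lemma holds in any fixed dimension $d$. A *box* is a product of intervals.

**Lemma A.1.** *With probability tending to one, the following hold for all boxes $A$ and all constants $w\in[0,1]$.*

*(a) $n_A\le C(n|A|+\log n)$. Moreover, $n_A\le C$ if $|A|\le n^{-1.1}$.*

*(b) $\log\Lambda_A(w)\le C\log n-\frac n4\int_A(w-f)^2$.*

*(c) If $\sup_A|w-f|\le\eta\le b/2$ and $v:=\eta^2(n|A|+\log n)$, then $|\log\Lambda_A(w)|\le C(1+v+\sqrt{v\log n})$.*

*Proof.* Put $V:=\sum_{X_i\in A}(w-f(X_i))^2$. By Chernoff's bound, a sum of independent $[0,1]$-valued variables with total mean $\mu$ lies in $[\mu/2-t,2\mu+t]$ with probability at least $1-2e^{-t}$. Apply this with $t=C\log n$ to $n_A$ and $V$, for all $w$ and all box vertices on the grid of mesh $1/(2n)$. Approximating a general box from inside and outside gives the first claim of (a), and
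$$V\ge\frac n2\int_A(w-f)^2-C\log n.\tag{1}$$

A box of volume at most $n^{-1.1}$ can be enlarged to have exactly this volume. It is then covered by at most $2^d$ products of dyadic intervals with volumes in $[n^{-1.1},2^dn^{-1.1}]$. There are $O(n^{1.1}\log^dn)$ such products, and each contains twelve or more covariates with probability $O(n^{-1.2})$. This completes (a).

Now condition on the covariates. Boxes select at most $(n+1)^{2d}$ subsets of them. The Hellinger affinity between Bernoulli distributions with means $w$ and $w'$ is at most $e^{-(w-w')^2/4}$, so $\Lambda_A(w)^{1/2}$ has conditional mean at most $e^{-V/4}$. Markov's inequality and a union bound give $\log\Lambda_A(w)\le C\log n-V/2$ for all $A$ and all grid values $w$. Rounding a general $w$ towards $1/2$ multiplies $\Lambda_A$ by at least $(1-1/n)^n\ge1/4$ and changes $V$ by at most one. Together with (1), this proves (b).

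For $w\in[b/2,1-b/2]$, the conditional mean of $\log\Lambda_A(w)$ lies in $[-CV,0]$, and its $i$th summand has range at most $C|w-f(X_i)|$. Hoeffding's inequality and the same union bound give $|\log\Lambda_A(w)|\le C(V+\sqrt{V\log n})$ on the grid. Rounding changes $\log\Lambda_A$ by at most $C$ and $\sqrt V$ by at most $n^{-1/2}$. Since $V\le Cv$ by (a), part (c) follows. ∎

We work on this event from now on. Summing (b) shows that every $g$ with $k$ cells satisfies
$$\log\Lambda(g)\le Ck\log n-\frac n4\|g-f\|_2^2.\tag{2}$$
The next two lemmas apply to both one-dimensional families, with $f\in\mathcal H^\alpha$.

**Lemma A.2.** *If $C\le m<n$, then $\log Z_m\ge-C(nm^{-2\alpha}+m\log n)$.*

*Proof.* Put $k:=m+1$. Require the $j$th jump to be within $1/(3n)$ of $j/k$, and the $j$th height to be within $1/n$ of $f((j-1/2)/k)$. This has $\pi_m$-probability at least $n^{-Ck}$. On each cell, Lemma A.1(c) applies with $\eta=Ck^{-\alpha}$ and gives a log-likelihood ratio of at least $-C(nk^{-1-2\alpha}+\log n)$. ∎

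**Lemma A.3.** *For any $\nu$ and any deterministic sequence $M\le n$ with $M\to\infty$, we have $\sum_{m\ge M}\nu_mZ_m\le e^{-cM}$ with probability tending to one.*

*Proof.* Let $\phi:=\mathrm{sign}(f-1/2)$, $\tau:=\int|f-1/2|\in(0,1/2)$ and $U(g):=\int\phi\,(g-1/2)$. The event $E:=\{n^{-1}\sum_i\phi(X_i)(Y_i-1/2)\ge3\tau/4\}$ has probability tending to one. By a change of measure and Hoeffding's inequality,
$$\mathbb E(Z_m\mathbf 1_E)=\int\mathbb P_g(E)\,\mathrm d\pi_m(g)\le\pi_m(U>\tau/2)+e^{-n\tau^2/8}.$$
Given the jumps, $U=\sum_jc_j(w_j-1/2)$, where $w_j$ is the $j$th height and $|c_j|$ is at most the length of the $j$th cell. For dyadic cells, Hoeffding's inequality gives $\pi_m(U>\tau/2)\le e^{-cm}$.

For uniform jumps, write the lengths as $E_j/G$, where $E_0,\dots,E_m$ are independent standard exponentials with sum $G$. For $0<t<2$,
$$\mathbb Ee^{tGU}\le\{\mathbb E\cosh(tE_0/2)\}^{m+1}=(1-t^2/4)^{-(m+1)}.$$
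Taking $t=\tau/2$ yields
$$\pi_m(U>\tau/2)\le\mathbb P\Bigl(G<\frac{m+1}2\Bigr)+\Bigl(\frac{e^{-\tau^2/8}}{1-\tau^2/16}\Bigr)^{m+1}\le2e^{-cm}.$$
Summing against $\nu$ and applying Markov's inequality proves the claim. ∎

Suppose that $\nu$ is $\gamma$-regular, or satisfies the condition of Theorem 4.1. Then some $m\asymp1/h$ has $\nu_m\ge n^{-Cm}$. The two lemmas therefore give, for a sufficiently large constant $C'$,
$$Z\ge\exp(-Ch^{-1}\log n)\qquad\text{and}\qquad\Pi_n(m(g)>M)\to0,\quad\text{where }M:=\lceil C'h^{-1}\log n\rceil.\tag{3}$$

## B Proof of Proposition 2.2

Identify a step function with its ordered jumps and its heights. With respect to Lebesgue measure in these coordinates, the posterior has density $a_{m(g)}\Lambda(g)/Z$, where $a_m:=m!\,\nu_m$. Regularity gives $a_{m+1}/a_m\asymp(m+1)^{1-\gamma}$. Define
$$z:=1\vee\max_{m\le M}\frac{a_{m+1}}{a_m}\le Ch^{\gamma-1}\log n,\qquad h_1:=hn^{-\delta}.$$
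Then $3zh_1\le n^{-\delta/2}$ and $n\ell\ge n^\delta$.

Let $I=(x_-,x_+)$, and suppose that $g$ has $j\ge1$ jumps $u_1<\dots<u_j$ in $I$. Its *inner coordinates* are these jumps and the $j-1$ heights between them. We write $\mu_j$ for Lebesgue measure on the inner coordinates, which has total mass $|I|^j/j!$. The remaining *outer coordinates* $\xi$ include the height $w_-$ to the left of $u_1$ and the height $w_+$ to the right of $u_j$. Their range is the same for every $j\ge1$. We have
$$\Lambda_I(g)=\Lambda_{(x_-,u_1)}(w_-)\,\Lambda_{(u_1,u_j)}(g)\,\Lambda_{(u_j,x_+)}(w_+).\tag{4}$$
The middle factor does not depend on $\xi$ and has mean one.

Let $F\ge0$ vanish unless $j\ge1$ and $m(g)\le M+1$. If $\xi$ contains $m_0$ jumps, then $a_{m_0+j}\le z^{j-1}a_{m_0+1}$ wherever $F\neq0$, while $a_{m_0+2}\ge ca_{m_0+1}$. Conditioning on $\xi$ thus gives
$$\int F\,\mathrm d\Pi_n\le C\sup_\xi\frac{\sum_{j\ge1}z^{j-1}\int F\Lambda_I\,\mathrm d\mu_j}{\int\Lambda_I\,\mathrm d\mu_1+\int\Lambda_I\,\mathrm d\mu_2}.\tag{5}$$
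We apply this first with polynomial losses, to obtain local control of $g$. That control then allows a sharp second application.

**Lemma B.1.** *There are constants $J\in\mathbb N$ and $B>0$ with the following property. Let $\mathcal G_n^0$ be the set of $g$ with $m(g)\le M$ such that every interval $I$ of length at most $h_1$ contains at most $J$ jumps and satisfies $n\int_I(g-f)^2\le2B\log n$. Then $\Pi_n(\mathcal G_n^0)\to1$.*

*Proof.* Choose at most $n$ open intervals, with lengths in $[h_1,3h_1]$, such that every interval of length at most $h_1$ lies in the closure of one of them. With probability tending to one, no covariate is within $n^{-3}$ of any of their endpoints. Let $\Omega_n$ be the intersection of this event with that of Lemma A.1, and fix one of the intervals $I$.

Take $j=2$, put $u_1$ and $u_2$ within $n^{-3}$ of the two ends of $I$, and take the middle height within $1/n$ of $f(x_-)$. The first and last factors in (4) equal one. Lemma A.1(c) applies to the middle factor with $\eta=Ch^\alpha$ and $v\le C\log n$. Hence, on $\Omega_n$, the denominator in (5) is at least $n^{-C}$ for every $\xi$. In the three cases below, $C$ does not depend on $J$ or $B$.

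*More than $J$ jumps.* By Lemma A.1(b), the first and last factors in (4) are at most $n^C$. Consequently
$$\mathbb E\{\mathbf 1_{\Omega_n}\Pi_n(j>J,\ m(g)\le M)\}\le n^C\sum_{j>J}(z|I|)^j\le n^{C-\delta J/2}.$$
Choose $J$ to make this at most $n^{-2}$.

*Between one and $J$ jumps.* Suppose that $1\le j\le J$, $m(g)\le M+1$ and $n\int_I(g-f)^2>B\log n$. Lemma A.1(b) gives $\Lambda_I(g)\le n^{C(J+1)-B/4}$. By (5), we can choose $B$ so that these functions have posterior probability at most $n^{-4}$.

*No jump.* Suppose that $g$ equals $w$ on $I$, with $m(g)\le M$ and $n\int_I(g-f)^2>2B\log n$. We treat $w\le1/2$, the other case being symmetric. Insert a jump anywhere in $I$, and give the cell on its right a height in $(w,w+1/(2n))$. This multiplies $\Lambda$ by at least $1/4$ and changes $n\int_I(g-f)^2$ by at most one. The new function falls under the previous case, and it determines $g$. Integrating over the two new coordinates shows that such $g$ have posterior probability at most $Cn|I|^{-1}n^{-4}\le Cn^{-2}$.

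A union bound over the intervals, together with (3), completes the proof. ∎

*Proof of Proposition 2.2.* Let $g\in\mathcal G_n^0$ equal $w$ on an interval $A$ with $|A|\le h_1$. Some point of $A$ has $(w-f)^2\le2B\log n/(n|A|)$. Since $h_1^{2\alpha}\le\log n/(n|A|)$, Hölder continuity gives
$$|w-f(x)|^2\le\frac{C\log n}{n|A|}\quad\text{for all $x$ within distance $h_1$ of $A$.}\tag{6}$$
This proves (a) for any $\mathcal G_n\subseteq\mathcal G_n^0$. We prove (b) in three steps.

*Step 1: finding long flanking cells.* Put $s_i:=h_1(\log n)^{-2i}$, and note that $s_{4J+3}>2\ell$. Call $i\ge1$ a *gap index* at $x$ if $g$ has no jump $y$ with $s_i\le|y-x|<s_{i-1}$. Each $g\in\mathcal G_n^0$ has at most $2J$ jumps within $h_1$ of $x$, so any $2J+1$ consecutive indices include a gap index.

Let $i\le4J+3$ be a gap index, and put $I:=(x-s_i,x+s_i)\cap(0,1)$. If $(x+s_i,x+s_{i-1})\subseteq[0,1]$, then $g$ has a single height $w$ there. By (6), $\sup_I|w-f|^2\le C\log n/(ns_{i-1})$. Lemma A.1(c) now applies with $v\le C/\log n$, so on $\Omega_n$,
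$$c\le\Lambda_A(w)\le C\quad\text{for every interval }A\subseteq I.\tag{7}$$
The same holds for the height on the left of $I$.

*Step 2: the endpoints.* Take $x=0$ and $i\le2J+1$. Condition on the jumps outside $I=(0,s_i)$ and the heights of the cells meeting $(s_i,1)$. A function with $j$ jumps in $I$ then has $j$ free positions and $j$ free heights. Compare $j\ge1$ with $j=0$, using (7) for the flanking height. Since $\Lambda_{(0,u_j)}(g)$ has mean one,
$$\mathbb E\{\mathbf 1_{\Omega_n}\Pi_n(g\in\mathcal G_n^0,\ i\text{ is a gap index at }0,\ j\ge1)\}\le C\sum_{j\ge1}(zs_i)^j\to0.$$
The same argument applies at $x=1$. Let $\mathcal G_n$ consist of those $g\in\mathcal G_n^0$ with no jump within distance $s_{2J+1}$ of $\{0,1\}$. Summing over $i$ shows that $\Pi_n(\mathcal G_n)\to1$.

*Step 3: counting short cells.* Let $D_x:=\{(u,t,w)\in D:x\le u\le x+\ell\}$. For $g\in\mathcal G_n$, both ends of any cell counted by $N_D$ are jumps, and
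$$N_D(g)=\frac1\ell\int N_{D_x}(g)\,\mathrm dx,$$
where only points $x$ at distance at least $s_{2J+2}$ from $\{0,1\}$ contribute.

Fix such an $x$ and $i\in\{2J+3,\dots,4J+3\}$. Apply (5) on $I=(x-s_i,x+s_i)$ with
$$F:=N_{D_x}\mathbf 1\{g\in\mathcal G_n,\ i\text{ is a gap index at }x\}.$$
Whenever the numerator is non-zero, both $w_-$ and $w_+$ satisfy (7). Then $\int\Lambda_I\,\mathrm d\mu_1\ge cs_i$, and the first and last factors in (4) are bounded. The counted cells lie inside $I$, so their number is a function of the inner coordinates. Choosing first the counted cell and then the other jumps gives
$$\int N_{D_x}\,\mathrm d\mu_j\le\mathrm{Vol}(D_x)\frac{(2s_i)^{j-2}}{(j-2)!}\qquad(j\ge2).$$
The middle factor in (4) has mean one, so
$$\mathbb E\Bigl\{\mathbf 1_{\Omega_n}\int F\,\mathrm d\Pi_n\Bigr\}\le\frac{Cz}{s_i}\mathrm{Vol}(D_x)\sum_{j\ge2}\frac{(2zs_i)^{j-2}}{(j-2)!}\le\frac{Cz}{s_{4J+3}}\mathrm{Vol}(D_x).$$
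Sum over $i$ and integrate over $x$, using $\ell^{-1}\int\mathrm{Vol}(D_x)\,\mathrm dx\le\mathrm{Vol}(D)$. Since $Cz/s_{4J+3}\le n^{3\delta/2}h^{\gamma-2}$, part (b) follows. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

It suffices to prove both claims with $2\delta$ in place of $\delta$, for $\delta\le\alpha/10$. By Proposition 2.2(a), every $g\in\mathcal G_n$ has error at most $Ch^\alpha n^\delta$ on its cells of length greater than $\ell$.

(a) Let $\epsilon:=n^{-r+2\delta}$. A bad cell must have length $t\le\ell$. Hölder continuity and Proposition 2.2(a) then give
$$|w-f(u)|>\frac\epsilon2,\qquad t\le\frac{C\log n}{n|w-f(u)|^2}.$$
These triples have volume at most $C\log n/(n\epsilon)$. Proposition 2.2(b) therefore bounds the expected number of bad cells, on $\Omega_n$ and $\mathcal G_n$, by
$$Cn^{3\delta/2}h^{2\alpha+\gamma-1}/\epsilon\le Cn^{-\delta/2}\log n\to0.$$

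(b) The triples with $t\le\ell$ and $x\in[u,u+t]$ have volume at most $\ell^2$, and $n^{3\delta/2}h^{\gamma-2}\ell^2\to0$. With posterior probability tending to one, $x$ therefore lies in a cell longer than $\ell$. ∎

### C.2 Proof of Theorem 3.2

**Lemma C.1.** *Each $\mathcal H^\alpha$ contains an $\alpha$-rough function.*

*Proof.* It suffices that $\inf_w\int_A(w-f)^2\ge c|A|^{1+2\alpha}$ for every dyadic interval $A$. Indeed, if $2(m+1)\le2^k<4(m+1)$, then a function with $m$ jumps is constant on at least half of the dyadic intervals of length $2^{-k}$.

For $\alpha=1$, take a non-constant linear function. For $\alpha<1$, take $f=1/4+cH$ with $c$ small, where $H(x):=\sum_{j\ge0}2^{-j\alpha}\mathrm{dist}(2^jx,\mathbb Z)$ is the Takagi–Landsberg function. It is $\alpha$-Hölder because $\sum_j2^{-j\alpha}\min(2^jt,1)\le Ct^\alpha$. On a dyadic interval of length $2^{-k}$, it is the sum of an affine function and $2^{-k\alpha}H(2^kx)$. Since $H$ is not affine on $[0,1]$, the required bound follows by scaling. ∎

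**Lemma C.2.** *Let $f\in\mathcal H^\alpha$ be $\alpha$-rough and let $\delta\in(0,\alpha/10]$. There are $\epsilon_*,c>0$ such that, for every sequence $\epsilon\in[h^\alpha n^{3\delta},\epsilon_*]$,*
$$\Pi_n(\|g-f\|_\infty\le\epsilon)\le\frac1{1+ch^{2\alpha+\gamma-1}/\epsilon}+o_{\mathbb P}(1).$$

*Proof.* The constants in this proof do not depend on $\epsilon$.

*Step 1: there are many isolated jumps.* If $m(g)\le\kappa/h$, then (2) and roughness give $\log\Lambda(g)\le(C\kappa-c\kappa^{-2\alpha})h^{-1}\log n$. By (3), these functions have vanishing posterior probability when $\kappa$ is a small constant.

By Proposition 2.2(b), the expected number of cells of length at most $\ell$, on $\Omega_n$ and $\mathcal G_n$, is at most $n^{-\delta/2}/h$. Call a jump *isolated* if both adjacent cells are longer than $\ell$. Let $\mathcal A$ be the set of $g\in\mathcal G_n$ with no bad cell and at least $\kappa/(2h)$ isolated jumps. By Markov's inequality,
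$$\Pi_n(\|g-f\|_\infty\le\epsilon)\le\Pi_n(\mathcal A)+o_{\mathbb P}(1).$$

*Step 2: the average likelihood of a spurious cell.* Divide $[0,1]$ into equal windows of length $s\asymp\ell/\log^2n$. For a small constant $\theta\in(0,1)$, put $T:=\theta\log n/(n\epsilon^2)$. Then $T\le hn^{-6\delta}$, so $s/T\ge n^{3\delta}$. Take $\epsilon_*\le b/4$ and define
$$S(u):=\int_0^T\int_{f(u)+2\epsilon}^{f(u)+3\epsilon}\Lambda_{(u,u+t)}(w)\,\mathrm dw\,\mathrm dt.$$
We claim that, with probability tending to one, every window $W$ except the last satisfies
$$\int_WS(u)\,\mathrm du\ge sT\epsilon/6.\tag{8}$$

Condition on covariates satisfying Lemma A.1(a). Each likelihood ratio in $S(u)$ has mean one. Since $|w-f|\le4\epsilon$ on $(u,u+t)$, its second moment is
$$\prod_{X_i\in(u,u+t)}\Bigl\{1+\frac{(w-f(X_i))^2}{f(X_i)(1-f(X_i))}\Bigr\}\le e^{C\epsilon^2(nT+\log n)}\le n^{C(\theta+\epsilon_*^2)}\le n^\delta,$$
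provided that $\theta$ and $\epsilon_*$ are small enough.

Select $q:=\lfloor s/(2T)\rfloor\ge s/(3T)$ subintervals of $W$ of length $T$, separated by gaps of length $T$. The integrals of $S$ over them depend on disjoint sets of responses, so they are independent. They are non-negative, with mean $T^2\epsilon$ and second moment at most $n^\delta(T^2\epsilon)^2$. Chernoff's method and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ show that their sum is below half its mean with probability at most $\exp\{-q/(8n^\delta)\}$. A union bound over the at most $n$ windows proves (8).

*Step 3: inserting a bad cell.* Let $\mathcal A_W$ be the set of $g\in\mathcal A$ with an isolated jump in $W$; it is empty for the last window. Let $\mathcal B_W$ be the set of functions with exactly one bad cell, whose left endpoint lies in $W$. The sets $\mathcal B_W$ are disjoint from each other and from $\mathcal A$.

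Let $I$ be the union of $W$ and the next window. Each $g\in\mathcal A_W$ has exactly one jump in $I$. By Proposition 2.2(a), its outer coordinates satisfy
$$m_0+1\ge\frac{\kappa}{2h},\qquad|g-f|\le\epsilon\text{ outside }I,\qquad\sup_I|w_\pm-f|\le Ch^\alpha n^\delta<\epsilon.$$
Fix any outer coordinates with these properties. Lemma A.1(c) applies with $v\le C/\log n$, so (7) holds for $w_\pm$. Omitting the common factor $\Lambda_{I^c}/Z$, the contribution of these coordinates to $\Pi_n(\mathcal A_W)$ is at most $Ca_{m_0+1}s$.

Now fill $I$ with the height $w_-$ up to a point $u\in W$, a height $w$ on $(u,u+t)$, and the height $w_+$ afterwards. For $(t,w)$ in the range defining $S(u)$, the resulting function lies in $\mathcal B_W$. By (8), the contribution to $\Pi_n(\mathcal B_W)$ is at least
$$ca_{m_0+2}\int_WS(u)\,\mathrm du\ge ca_{m_0+1}h^{\gamma-1}sT\epsilon.$$
Hence $\Pi_n(\mathcal B_W)\ge ch^{\gamma-1}T\epsilon\,\Pi_n(\mathcal A_W)$. Each $g\in\mathcal A$ belongs to at least $\kappa/(2h)$ of the sets $\mathcal A_W$, so summing gives
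$$1-\Pi_n(\mathcal A)\ge ch^{\gamma-2}T\epsilon\,\Pi_n(\mathcal A)=c\theta\,\frac{h^{2\alpha+\gamma-1}}\epsilon\,\Pi_n(\mathcal A).$$
Rearranging proves the lemma. ∎

*Proof of Theorem 3.2.* Parts (b) and (c) follow from Lemma C.2 with $\delta=\alpha/10$ and $\epsilon=\epsilon_*$, since $h^\alpha n^{3\delta}\to0$.

For (a), suppose first that $\alpha+\gamma<1$. Then $r<\alpha/(2\alpha+1)$, so Lemma C.2 applies to $\epsilon=n^{-r}$ once its parameter $\delta$ is small enough. The claim follows because $h^{2\alpha+\gamma-1}/\epsilon=(\log n)^r\to\infty$. If $\alpha+\gamma\ge1$, then $r=\alpha/(2\alpha+1)$. By (3) and roughness, $\|g-f\|_\infty\ge c(M+1)^{-\alpha}>n^{-r-\delta}$ with posterior probability tending to one. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

By (2) and (3), the posterior concentrates on functions with $m(g)\le M$ and $\|g-f\|_2\le n^{-c}$. Fix $\epsilon>0$ and a level $k_0$. If $g$ has at most $2^{k_0}$ cells and one is bad, then $|g-f|>\epsilon/2$ on an interval whose length is bounded below independently of $n$. This contradicts the $L^2$ bound.

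Now condition on a level $k>k_0$ with $2^k\le M+1$. The height on a cell $A$ has posterior density proportional to $\Lambda_A(w)$. Put $\eta:=2L2^{-k_0\alpha}$, and take $k_0$ large enough that $\eta\le\min(\epsilon,b)/2$. By Lemma A.1(b), heights that make $A$ bad have $\Lambda_A(w)\le n^Ce^{-n|A|\epsilon^2/16}$. By Lemma A.1(c), heights within $1/n$ of a fixed value of $f$ on $A$ have $\Lambda_A(w)\ge n^{-C}e^{-C\eta^2n|A|}$, with $C$ independent of $k_0$.

Increase $k_0$ until $C\eta^2\le\epsilon^2/32$. Each cell is then bad with conditional probability at most $n^C\exp\{-n\epsilon^2/(32(M+1))\}$. Since $n/M\ge n^c$, a union bound over the cells completes the proof. ∎

### D.2 Proof of Theorem 4.2

We begin with two observations. First, fix $\epsilon\in(0,1/2)$ and put $\beta:=1/2-\epsilon$. For every $x$, one of the intervals $(\beta/2,\beta)$ and $(1-\beta,1-\beta/2)$ consists of values at distance greater than $\epsilon$ from $f(x)$. Call these values *remote* at $x$. By Lemma A.1(a), replacing any height by a remote value on a box of volume at most $n^{-1.1}$ multiplies the likelihood by at least $c$.

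Second, let $f\in\mathcal H^\alpha$ be non-constant and let $g$ have $k$ cells. Some value of $f$ is at distance at least $c/k$ from all $k$ heights. Hölder continuity then gives $\|g-f\|_2^2\ge ck^{-2-1/\alpha}$, so by (2),
$$\log\Lambda(g)\le Ck\log n-cnk^{-2-1/\alpha}.\tag{9}$$
Both constructions use the sequence $q_1:=2$, $q_{j+1}:=2^{2^{q_j}}$.

*Uniform mixture priors.* Let $\nu$ spread mass $2^{-j}$ uniformly over the block $\{q_j^2,\dots,q_j^4\}$, and take $n=n_j:=q_j^3$. Lemma A.2 with $m=n^{2/3}$ gives $\log Z\ge-n^{1-c}$. Earlier blocks have $O((\log\log n)^4)$ cells, so by (9) their posterior probability vanishes. Lemma A.3 excludes $m\ge n$. The posterior therefore concentrates on $n^{2/3}\le m<n$, where $a_{m+1}/a_m=m+1$.

Consider first the partitions with at least $m/2$ cells shorter than $n^{-1.1}$. Given the partition, the heights are independent, and each of these cells is bad with probability at least $c$. The conditional probability of having no bad cell is at most $(1-c)^{m/2}$, which tends to zero.

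Let $\mathcal A$ be the set of functions with $n^{2/3}\le m<n$, no bad cell, and at least $m/2$ cells of length at least $n^{-1.1}$. Choose one of these cells, with left endpoint $u$. Insert a jump at $u+t$ with $0<t<n^{-1.1}$, and give $(u,u+t)$ a height remote at $u$. The new function has exactly one bad cell, so it determines the original function and all our choices. Summing and integrating over these choices gives $1\ge cn^{4/3-1.1}\Pi_n(\mathcal A)$. Hence $\Pi_n(\mathcal A)\to0$.

*Diaconis–Freedman priors.* Give mass $2^{-j}$ to the partition into $2^{q_j}$ cells. Write $q=q_j$ and take $n=n_j:=2^q\lceil\sqrt q\rceil$. For every $w_0\in[0,1]$ and integers $0\le a\le N$,
$$\int_0^1w^a(1-w)^{N-a}\,\mathrm dw=\frac1{(N+1)\binom Na}\ge\frac{w_0^a(1-w_0)^{N-a}}{N+1}.$$
Let $\bar f$ be the cell average of $f$ at level $q$, so that $\log\Lambda(\bar f)\ge-Cn2^{-q\alpha}$. By the preceding display and concavity of the logarithm,
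$$\log Z\ge-j\log2+\log\Lambda(\bar f)-2^q\log(1+n2^{-q})\ge-Cnq^{-1/2}\log q.$$
Earlier levels have at most $\log_2q$ cells, so by (9) the posterior concentrates on levels at least $q$.

Let $R$ be the number of cells at level $q$ that contain no covariate. Its mean is $2^q(1-2^{-q})^n\to\infty$. Its variance is at most its mean, because the indicators of empty cells are negatively correlated. Thus $R\to\infty$ in probability. Every level at least $q$ has at least $R$ empty cells, and their posterior heights are independent and uniform. The conditional probability of having no bad cell is therefore at most $(2\epsilon)^R\to0$. ∎

### D.3 Proof of Theorem 4.3

Put $K:=n^{d/(d+2)}$. Consider complete trees that cycle through all the coordinates equally often and have of order $K$ leaves. Require each relative split position to be within $1/n$ of $1/2$, and each height to be within $1/n$ of the value of $f$ at the centre of its leaf. These trees have prior probability at least $n^{-CK}$, and their leaves have diameter at most $CK^{-1/d}$. Lemma A.1(c) applies on each leaf with $v\le C\log n$, so $\log Z\ge-CK\log n$.

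There is a cube $Q$ on which all partial derivatives of $f$ are bounded away from zero. Integrating along the longest side of a box $A\subseteq Q$ gives $\inf_w\int_A(w-f)^2\ge c|A|^{1+2/d}$. By Jensen's inequality, every tree with $k$ leaves therefore satisfies $\|g-f\|_2^2\ge ck^{-2/d}$. For $k\le k_0:=K/\log^dn$, inequality (2) now gives $\log\Lambda(g)\le-cK\log^2n$. The posterior thus concentrates on trees with more than $k_0$ leaves.

Let $\mathcal A$ be the set of such trees with no bad leaf. Each has at least $k_0/2$ leaves of volume at most $2/k_0$. Split one of them along the first coordinate, at a relative position below $k_0n^{-1.1}/2$. The left child then has volume at most $n^{-1.1}$. Give it a height remote at its centre, in the sense of Appendix D.2, and let the right child keep the old height.

This multiplies the prior density by $p(1-p)/d$ and the likelihood by at least $c$. The new tree has exactly one bad leaf, so it determines the old tree and all our choices. Hence
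$$1\ge ck_0^2n^{-1.1}\Pi_n(\mathcal A).$$
For $d\ge3$ we have $K^2\ge n^{1.2}$, so $\Pi_n(\mathcal A)\to0$. ∎
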